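# Polynomial-time importance sampling for sums of increasing-hazard risks under a totally positive Gaussian copula

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the tail probability $l$ of a sum of $d$ dependent risks. The margins have increasing hazard rates, and the copula is Gaussian with nonnegative partial correlations. We construct an importance sampling scheme that attains relative error $\varepsilon$ in a number of real operations polynomial in $d$, $1/\varepsilon$ and $\log(1/l)$. The polynomial has a high degree, but it does not depend on the margins, the correlation matrix or the threshold. The scheme extends to $t$ copulas with the same matrices and at least one degree of freedom. The main step is a spectral gap bound for a Gibbs sampler whose target need not be log-concave. Neither assumption can simply be dropped. For Weibull margins of any fixed shape above one and unrestricted correlations, the problem is NP-hard, and under randomized Gap-ETH its worst-case cost is at least a fixed power of $1/l$. It is also NP-hard for nonnegative partial correlations and unrestricted margins.

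**Keywords:** importance sampling, copula, increasing hazard rate, total positivity, spectral gap, rare event simulation

## 1. Introduction

Risk models are often specified by marginal distributions and a copula, and the quantity of interest is the probability $l$ that the total loss exceeds a high threshold. The crude Monte Carlo simulation needs about $1/l$ samples. Park *et al.* (2024) extended the inverse transform likelihood ratio method of Kroese and Rubinstein (2004) to this setting. They tested it on a weighted sum of ten Weibull variables, of shapes 1.5 and 2.5, under a positively correlated Gaussian copula. Their analysis concerns the termination of the tuning and gives no bound on the variance. They observed smaller gains under stronger dependence, and left tail dependent copulas for further research. Behind their work lies the question of whether such probabilities can be estimated efficiently at all as the number of risks grows.

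The usual guarantees for dependent sums fix the model and let the threshold tend to infinity. Examples are Asmussen *et al.* (2011), Blanchet and Rojas-Nandayapa (2011), Botev *et al.* (2019), and the general black-box sampler of Deo and Murthy (2021). Such guarantees can hide a cost that is exponential in the dimension (Bai *et al.*, 2023).

Polynomial-time methods are known for independent summands (Li and Shi, 2014). They extend by conditioning to one-factor models, such as the numerical example of Park *et al.* Polynomial-time methods are also known for log-concave integrands (Lovász and Vempala, 2006). Neither result covers Weibull margins with a general dependence graph. A risk that is bounded below is not a concave function of its normal score, so the exponentially twisted density is not log-concave when the twist is large.

In this paper, we give a polynomial-time scheme for all margins with increasing hazard rates and all Gaussian copulas with nonnegative partial correlations (Theorem 4). We extend it to the corresponding $t$ copulas, which are tail dependent (Theorem 5). We then show that the problem becomes NP-hard when either assumption is removed (Theorems 6 and 7). To our knowledge, no polynomial bound was previously known for this class.

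The main new ingredient is Theorem 2. It combines total positivity with a sublinearity property of the quantile functions to bound a spectral gap. Several ideas behind it have predecessors. Sublinearity gives uniqueness for elliptic equations in Brezis and Oswald (1986), and our pairing with the mean vector resembles their argument. The use of increasing functions to locate the spectral gap of a monotone chain appears in Nacu (2003). A positive external field also helps in ferromagnetic spin systems (Ellis *et al.*, 1976; Jerrum and Sinclair, 1993), but those results use a symmetry that our potentials lack. Estimating a normalizing constant as a product of ratios is standard, and is used in the last of these papers.

Section 2 states the problem and describes the scheme. Section 3 proves its convergence and bounds its cost. Section 4 gives the hardness results, and Section 5 concludes.

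## 2. Method

### 2.1. Problem statement

Let $R$ be a positive definite $d\times d$ correlation matrix, $K=R^{-1}$, and $Y\sim N(0,R)$. Let $\Phi$ be the standard normal cdf and $\bar\Phi=1-\Phi$. Risks with marginal cdfs $F_i$ and the Gaussian copula with matrix $R$ can be written as $X_i=\varphi_i(Y_i)$, where $\varphi_i=F_i^{-1}\circ\Phi$. Positive weights are absorbed in the $\varphi_i$. We want to estimate

$$l=\Pr\{S(Y)>\gamma\},\qquad S(y)=\sum_{i=1}^d\varphi_i(y_i).$$

We call a function $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing and $t\mapsto\varphi(\sqrt t)$ is concave on $[0,\infty)$. Our assumptions are the following.

**(A1)** $K_{ij}\le0$ for $i\ne j$.

**(A2)** Each $\varphi_i$ is admissible.

Assumption (A1) says that the partial correlations are nonnegative, or equivalently that the copula is multivariate totally positive of order two (MTP$_2$). It holds for nonnegative exchangeable correlations and for attractive Gaussian Markov random fields on any graph.

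Assumption (A2) holds whenever $F_i$ has an increasing hazard rate, that is, when $x\mapsto F_i^{-1}(1-e^{-x})$ is concave. Indeed, the formula of Craig (1991),

$$\bar\Phi(\sqrt t)=\frac1\pi\int_0^{\pi/2}\exp\Big\{-\frac{t}{2\sin^2\omega}\Big\}\,d\omega, \tag{2.1}$$

shows that $\bar\Phi(\sqrt t)$ is log-convex. Thus $\varphi_i(\sqrt t)$ is a nondecreasing concave function of the concave function $-\log\bar\Phi(\sqrt t)$. This covers Weibull and gamma margins of shape at least one, and every log-concave density. Note that (A2) places no restriction on a margin below its median.

We count real arithmetic operations, evaluations of elementary functions and of the $\varphi_i$, and uniform or normal variates at unit cost. We write $\mathbf 1$ for the vector of ones, and inequalities between vectors are componentwise.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence (A1) gives $0\le R_{ij}\le1$ and $\mathbf 1\le R\mathbf 1\le d\mathbf 1$. For $\kappa\ge0$, the likelihood ratio of $N(\kappa R\mathbf 1,R)$ to $N(0,R)$ is at most $e^{\kappa\mathbf 1^Ty}$. Therefore, for every Borel set $A$ and $M>0$,

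$$\Pr\{Y+\kappa R\mathbf 1\in A\cap[-M,M]^d\}\le e^{\kappa dM}\Pr\{Y\in A\}. \tag{2.2}$$

### 2.2. A Gibbs sampler for the twisted distribution

Let $0<s\le1$ and $h>0$. Let $H_1,\dots,H_d$ be admissible and $\Lambda$-Lipschitz. We consider the density

$$\pi(y,z)\propto\exp\Big\{-\frac12y^TKy+h\mathbf 1^Ty-\frac{|z-y|^2}{2s}+\sum_{i=1}^dH_i(z_i)\Big\}. \tag{2.3}$$

Given $Y=y$, the $Z_i$ are independent, and the density of $Z_i$ is proportional to

$$\exp\{H_i(z)-(z-t)^2/(2s)\},\qquad t=y_i. \tag{2.4}$$

Given $Z=z$,

$$Y\sim N\big((I+sK)^{-1}(z+sh\mathbf 1),\ s(I+sK)^{-1}\big). \tag{2.5}$$

A *sweep* generates $Z$ given $Y$, and then a new $Y$ given $Z$. We denote its transition operator by $P$, and the $Y$-marginal of $\pi$ by $\mu$.

Since $H_i(z)$ is nondecreasing and $H_i(z)-\Lambda z$ is nonincreasing, the distribution (2.4) lies stochastically between $N(t,s)$ and $N(t+s\Lambda,s)$. Also, $e^{H_i(z)-H_i(t)}\le1+e^{\Lambda(z-t)}$. If $s\Lambda^2\le1$, rejection from a mixture of these two normal distributions generates (2.4) with acceptance probability at least $1/6$. After one matrix factorization, a sweep then has expected cost $O(d^2)$.

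### 2.3. A regularized loss

The $\varphi_i$ may be steep or discontinuous, so we twist by a regular substitute for $S$. Fix $\varepsilon,p\in(0,1/2]$, and let $\eta=\varepsilon p/10$. Let $M$ be the smallest integer with $M\ge12$ and $2d\,e^{-(M-1)^2/2}\le\eta$. We set

$$n=dM,\qquad\delta=1/n,\qquad s=n^{-16},\qquad\Gamma=S(M\mathbf 1)-\gamma .$$

Then $\Pr\{|Y|_\infty>M-1\}\le\eta$. If $\Gamma\le0$, it follows that $l\le\eta$. Suppose that $\Gamma>0$, and define

$$D_i(t)=\frac{\varphi_i(M)-\varphi_i(\min\{t+2\delta,M\})}{\Gamma}.$$

Since $(\sqrt t+2\delta)^2$ is concave in $t$, the function $-D_i$ is admissible.

Let $t_j=j\delta$ be the grid points in $[-M-1,M]$, and let $q(t)=t|t|$. We define $T_i$ as the continuous function that vanishes on $[M,\infty)$, is constant on $(-\infty,-M-1]$, and on $[t_j,t_{j+1}]$ is affine in $q(t)$ with slope

$$-\min\Big\{n^2,\ \frac{D_i(t_j)-D_i(t_{j+1})}{q(t_{j+1})-q(t_j)}\Big\}.$$

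For $j\ge0$, the minimum is nonincreasing in $j$. Hence $-T_i$ is admissible. Its Lipschitz constant is at most $2(M+1)n^2\le n^4$. The function $T(z)=\sum_iT_i(z_i)$ satisfies $0\le T\le3dM^2n^2\le n^5$.

Because $q(t_{j+1})-q(t_j)\ge\delta^2$, the function $T_i$ changes by at least one on any cell where its slope is truncated. Therefore $T_i\le D_i$ at all grid points, with equality wherever $T_i<1$. This gives two implications:

$$|y|_\infty\le M,\quad|z-y|_\infty\le\delta,\quad S(y)>\gamma\quad\Longrightarrow\quad T(z)<1, \tag{2.6}$$

$$z\ge-(M+1)\mathbf 1,\quad T(z)<1\quad\Longrightarrow\quad S(z+3\delta\mathbf 1)>\gamma. \tag{2.7}$$

For (2.6), round $z_i$ down to the grid to get $T_i(z_i)\le(\varphi_i(M)-\varphi_i(y_i))/\Gamma$, and sum over $i$. For (2.7), round $z_i$ up to get $D_i(z_i+\delta)\le T_i(z_i)$, and sum over $i$. Both inequalities are immediate when $z_i>M$.

### 2.4. The proposed scheme

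Let $Q$ be the distribution of $(Y,Y+\sqrt s\,\xi)$, where $\xi\sim N(0,I)$ is independent of $Y$. For $0\le\theta\le n^2$, we define

$$\frac{d\pi_\theta}{dQ}(y,z)=\frac{\exp\{\delta\mathbf 1^Ty-\theta T(z)\}}{c(\theta)},$$

where $c(\theta)$ is the normalizing constant. This is (2.3) with $h=\delta$, $H_i=-\theta T_i$ and $\Lambda=n^6$. Under $\pi_0$, we have $Y\sim N(\delta R\mathbf 1,R)$, and $c(0)=\exp\{\delta^2\mathbf 1^TR\mathbf 1/2\}\le2$.

We use the weight

$$W_\theta(y,z)=I\big(S(y)>\gamma,\ |y|_\infty\le M,\ |z-y|_\infty\le\delta\big)\exp\{-\delta\mathbf 1^Ty+\theta T(z)\}.$$

Each of the last two conditions in the indicator fails with $Q$-probability at most $\eta$. Together with (2.6), this gives

$$l-2\eta\le c(\theta)E_{\pi_\theta}[W_\theta]\le l,\qquad0\le W_\theta\le e^{\theta+1}. \tag{2.8}$$

Let $\theta_k=kn^{-5}$ for $k=0,\dots,n^7$. A *draw at* $\theta$ is obtained by generating $y$ from $N(\delta R\mathbf 1,R)$, applying $n^{32}$ sweeps for $\pi_\theta$, and generating $z$ given the final $y$. All draws are independent.

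**Algorithm 1: The proposed scheme**

**Require:** $R$, $\varphi_1,\dots,\varphi_d$, $\gamma$, $\varepsilon$, $p$

1. If $\Gamma\le0$, return 0. Otherwise construct $T$, and set $N=\lceil n^{31}/\varepsilon^2\rceil$ and $\hat c_0=c(0)$.
2. For $k=0,\dots,n^7-1$, set $\hat c_{k+1}$ to $\hat c_k$ times the average of $\exp\{-n^{-5}T(z)\}$ over $N$ draws at $\theta_k$.
3. Choose the $k$ that minimizes $\hat c_ke^{\theta_k}$.
4. Return $\hat l$, defined as $\hat c_k$ times the average of $W_{\theta_k}$ over $N$ new draws at $\theta_k$.

The exponents are chosen for ease of verification and are not optimized.

## 3. Convergence of the scheme

We will use the following observation twice. Let $\zeta$ be a random variable with a positive density. Suppose that $E[u(\zeta)]=0$, that $u\le0$ on $(-\infty,0]$, and that $u(t)/t$ is nondecreasing on $(0,\infty)$. Then

$$E[g(\zeta)u(\zeta)]\ge0\quad\text{for every nondecreasing }g, \tag{3.1}$$

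provided that the expectation exists. Indeed, unless $u=0$ almost everywhere, $u$ changes sign once, from negative to positive, at some $t_0$. Then $(g-g(t_0))u\ge0$ almost everywhere.

The first theorem concerns a single coordinate.

**Theorem 1.** *Let $H_i$ be admissible and $\Lambda$-Lipschitz, and let $m_i(t)$ be the mean of the density (2.4). Then $t\le m_i(t)\le t+s\Lambda$ for all $t$, and $m_i(t)/t$ is nonincreasing on $(0,\infty)$.*

**Proof:** We drop the index. Let $f=H'$, and let $\zeta$ have the density (2.4), with mean $m$ and variance $v$. Integration by parts gives

$$m=t+sE[f(\zeta)],\qquad v/s=1+\operatorname{Cov}(\zeta,f(\zeta)).$$

Since $0\le f\le\Lambda$, the first claim follows.

Let $t>0$ and $\beta=E[f(\zeta)]/m\ge0$. Admissibility says that $f(z)/z$ is nonincreasing for $z>0$. Thus (3.1) applies to $u(z)=\beta z-f(z)$ and $g(z)=z$, and it gives $\operatorname{Cov}(\zeta,f(\zeta))\le\beta v$. Hence $(v/s)(1-s\beta)\le1$. Since $v/s=m'(t)$ and $1-s\beta=t/m$, we obtain $t\,m'(t)\le m(t)$. □

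The density of $\mu$ is $\exp\{-y^TKy/2\}$ times a product of functions of single coordinates. By (A1), it is MTP$_2$. We use two properties of such densities (Karlin and Rinott, 1980). For componentwise nondecreasing $g_1,g_2\in L^2(\mu)$:

- $\operatorname{Cov}_\mu(g_1,g_2)\ge0$ (association);
- $E_\mu[g_1(Y)\mid Y_i=t]$ is nondecreasing in $t$.

If $B$ denotes the operator $g\mapsto E_\pi[g(Y)\mid Z]$, then $P=B^*B$. Thus $P$ is self-adjoint and positive semidefinite on $L^2(\mu)$; see Liu *et al.* (1994). We denote by $\rho$ its norm on the functions of mean zero.

**Theorem 2.** *Assume (A1), and let the $H_i$ in (2.3) be admissible and $\Lambda$-Lipschitz. Then*

$$1-\rho\ \ge\ \min_i\frac{sh}{E_\pi[Z_i]+sh}\ \ge\ \frac{sh}{(d+1)(h+\Lambda)}. \tag{3.2}$$

**Proof:** Let $a=E_\pi[Y]$ and $b=E_\pi[Z]$. Equation (2.5) gives

$$(I+sK)a=b+sh\mathbf 1. \tag{3.3}$$

By Theorem 1, $0\le b_i-a_i\le s\Lambda$. Hence $h\mathbf 1\le Ka\le(h+\Lambda)\mathbf 1$. Multiplying by $R$, we get $0<a_i\le d(h+\Lambda)$. This proves the second inequality in (3.2), and it shows that $b_i/a_i\ge1$.

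Let $u_i(t)=(b_i/a_i)t-m_i(t)$. Then $E_\mu[u_i(Y_i)]=0$. By Theorem 1, $u_i(t)\le t-m_i(t)\le0$ for $t\le0$, and $u_i(t)/t$ is nondecreasing for $t>0$. Let $g\in L^2(\mu)$ be nondecreasing. Applying (3.1) to the nondecreasing function $E_\mu[g\mid Y_i=t]$, we obtain

$$a_i\operatorname{Cov}_\mu(g,m_i(Y_i))\le b_i\operatorname{Cov}_\mu(g,Y_i). \tag{3.4}$$

We now define

$$V(y)=(b+sh\mathbf 1)^Ty,\qquad\rho_0=\max_i\frac{b_i}{b_i+sh}.$$

By (3.3), $V(y)=a^T(I+sK)y$. Therefore (2.5) gives

$$PV(y)=\sum_ia_i\,(m_i(y_i)+sh).$$

Association gives $\operatorname{Cov}_\mu(g,Y_i)\ge0$. Using self-adjointness and (3.4), we have

$$\operatorname{Cov}_\mu(Pg,V)=\operatorname{Cov}_\mu(g,PV)\le\sum_ib_i\operatorname{Cov}_\mu(g,Y_i)\le\rho_0\operatorname{Cov}_\mu(g,V). \tag{3.5}$$

The family (2.4) is stochastically increasing in $t$. The family (2.5) is stochastically increasing in $z$, because $(I+sK)^{-1}$ is nonnegative. Hence $P$ preserves nondecreasing functions, and (3.5) can be iterated.

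Suppose in addition that $g$ is Lipschitz. All coefficients of $V$ are positive, so $CV-g$ is nondecreasing for some constant $C$. By association,

$$\operatorname{Cov}_\mu(P^jg,g)\le C\operatorname{Cov}_\mu(P^jg,V)\le C\rho_0^{\,j}\operatorname{Cov}_\mu(g,V),\qquad j\ge1.$$

The left side is the $j$th moment of the spectral measure of $g-E_\mu[g]$. That measure is therefore supported on $[0,\rho_0]$.

Every Lipschitz function is a difference of two nondecreasing Lipschitz functions, and the Lipschitz functions are dense in $L^2(\mu)$. Hence $\rho\le\rho_0$. □

The first bound in (3.2) involves neither the dimension nor any curvature of the $H_i$. It is an equality when $H_i=0$ and $\mathbf 1$ is an eigenvector of $K$.

For the distributions $\pi_\theta$ of Section 2.4, Theorem 2 gives

$$1-\rho\ge\frac{n^{-17}}{2(d+1)n^6}\ge n^{-24}. \tag{3.6}$$

This bound has a second use. It shows that a Chernoff bound for $l$ loses only a polynomial factor, and this is what makes the twisted distribution efficient.

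**Theorem 3.** *Assume (A1), (A2) and $\Gamma>0$. Then*

$$\min_{0\le k\le n^7}c(\theta_k)e^{\theta_k}\le4800\,e\,n^{24}\max\{l,p\}.$$

**Proof:** Let $\tilde l=c(0)\pi_0\{T<1\}$. We first compare $\tilde l$ with $l$. Under $\pi_0$, write $Z=Y_0+\delta R\mathbf 1+\sqrt s\,\xi$ with $Y_0\sim N(0,R)$. Outside an event of probability $2\eta$, we have $|Y_0|_\infty\le M-1$ and $|\sqrt s\,\xi|_\infty\le\delta$. In that case $Z\ge-M\mathbf 1$, and

$$Z+3\delta\mathbf 1\le Y_0+5\delta R\mathbf 1\in[-M,M]^d .$$

Equations (2.7) and (2.2) then give

$$\tilde l\le2(e^5l+2\eta)\le300\max\{l,p\}. \tag{3.7}$$

It remains to find $k$ with $c(\theta_k)e^{\theta_k}\le16e\,n^{24}\tilde l$. Let $r_k=\pi_{\theta_k}\{T<1\}$. If $r_0\ge1/6$, we take $k=0$. Suppose that $r_0<1/6$.

Under $\pi_0$, the vector $Z$ is normal with nonnegative means and covariances, and with variances at least one. The inequality of Slepian (1962) gives

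$$\pi_0\{T=0\}\ge\pi_0\{Z\ge M\mathbf 1\}\ge\bar\Phi(M)^d\ge e^{-dM^2}\ge e^{-n^2}.$$

At $\theta=n^2$, it follows that $\pi_\theta\{T\ge1\}\le\pi_\theta\{T=0\}$. Thus the last $r_k$ is at least $1/2$. Since $0\le T\le n^5$, we also have $r_k\le e\,r_{k-1}$. Hence there is a $k$ with $1/6\le r_k\le1/2$. We write $\theta=\theta_k$ and $r=r_k$.

Let $(Y,Z)\sim\pi_\theta$, and let $Z'$ be a conditionally independent copy of $Z$ given $Y$. Let $w(Y)=\Pr\{T(Z)<1\mid Y\}$. Since $B^*$ has norm $\sqrt\rho$ on the functions of mean zero, $\operatorname{Var}(w(Y))\le\rho\,r(1-r)$. By (3.6),

$$\Pr\{T(Z)<1\le T(Z')\}=r(1-r)-\operatorname{Var}(w(Y))\ge n^{-24}/8 .$$

We now use the stochastic bounds of Section 2.2. Outside an event of probability $2d\,e^{-n^2/2}\le n^{-24}/16$, all $|Z_i-Y_i|$ and $|Z_i'-Y_i|$ are at most $s\Lambda+n\sqrt s\le2n^{-7}$. In that case

$$\theta\,|T(Z)-T(Z')|\le4d\,n^{-7}\Lambda\le1 .$$

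Therefore $\pi_\theta\{\theta-1\le\theta T<\theta\}\ge n^{-24}/16$, and

$$\tilde l=c(\theta)\,E_{\pi_\theta}\big[e^{\theta T}I(T<1)\big]\ge c(\theta)\,e^{\theta-1}n^{-24}/16 .$$

Combining this with (3.7) completes the proof. □

We can now bound the error and the cost of the scheme.

**Theorem 4.** *Assume (A1) and (A2), and let $\varepsilon,p\in(0,1/2]$. With probability at least $9/10$, Algorithm 1 returns $\hat l$ such that*

$$|\hat l-l|\le\varepsilon\max\{l,p\}.$$

*Its expected cost is at most $\varepsilon^{-2}$ times a universal polynomial in $d$ and $\log(1/(\varepsilon p))$.*

*Consequently, if $l>0$, then $l$ can be estimated to relative error $\varepsilon$ with probability at least $3/4$, without prior knowledge of $l$. The expected cost is at most $\varepsilon^{-2}$ times a universal polynomial in $d$ and $\log(1/(\varepsilon l))$.*

**Proof:** The case $\Gamma\le0$ was settled in Section 2.3. Otherwise the algorithm makes at most $3n^{38}/\varepsilon^2$ draws of $n^{32}$ sweeps each, and $n=O\big(d\sqrt{\log(d/(\varepsilon p))}\big)$. This gives the cost.

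We have $d\pi_0/d\pi_\theta\le e^{n^7}$. By (3.6), the total variation distance between a draw at $\theta$ and $\pi_\theta$ is at most

$$e^{n^7/2}(1-n^{-24})^{n^{32}}\le e^{-n^8/2}.$$

Since $\varepsilon^{-2}\le e^{n^2}$, we may treat all draws as exact outside an event of probability $1/100$.

The variables averaged in step 2 lie in $[e^{-1},1]$ and have mean $c(\theta_{k+1})/c(\theta_k)$. By Hoeffding's inequality, all these averages have relative error at most $\varepsilon/(20n^7)$, outside an event of probability $1/100$. Then $|\hat c_k/c(\theta_k)-1|\le\varepsilon/10$ for every $k$.

Let $\theta$ be the value selected in step 3, and let $l_*=\max\{l,p\}$. Theorem 3 and (2.8) give

$$0\le c(\theta)W_\theta\le\tfrac{11}{9}\cdot4800\,e^2n^{24}\,l_*\le n^{29}l_* .$$

The mean of $c(\theta)W_\theta$ is at most $l$, so its variance is at most $n^{29}l_*^2$. By Chebyshev's inequality, its average over $N$ draws is within $\varepsilon l_*/2$ of its mean, except with probability $4/n^2\le1/36$. The bias in (2.8) is at most $\varepsilon l_*/5$. Adding the error of $\hat c_k$ proves the first claim.

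For the second claim, run the algorithm with $p=2^{-j}$ for $j=1,2,\dots$. At stage $j$, take the median of $O(j)$ runs, so that the failure probability is at most $2^{-j}/8$. Stop when the median is at least $2p$. If no stage fails, stopping implies $l\ge p$, so the relative error is at most $\varepsilon$. Moreover, any successful stage with $p\le l/4$ stops the procedure, which gives the expected cost. □

We turn to tail dependence. Let $G_\nu$ be the cdf of the $t$ distribution with $\nu$ degrees of freedom. Under the $t$ copula with matrix $R$, we can write $X_i=\psi_i(\sqrt\Omega\,Y_i)$. Here $\psi_i=F_i^{-1}\circ G_\nu$, and $\nu/\Omega$ is a $\chi^2_\nu$ variable independent of $Y$. Averaging (2.1) over $\Omega$ shows that $1-G_\nu(\sqrt t)$ is log-convex. Hence $\psi_i$ is admissible whenever $F_i$ has an increasing hazard rate. In the next theorem, evaluations of the $\psi_i$ and of the $\chi^2_\nu$ cdf have unit cost.

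**Theorem 5.** *Assume (A1), let $\nu\ge1$, and let each $\psi_i$ be admissible. Then the error and cost guarantees of Theorem 4 can be attained for $l=\Pr\{\sum_iX_i>\gamma\}$ under the $t$ copula, with $\varepsilon^{-3}$ in place of $\varepsilon^{-2}$ in the cost.*

**Proof:** Let $l(w)$ be the conditional probability given $\Omega=w$. The functions $y\mapsto\psi_i(\sqrt w\,y)$ are admissible, so Theorem 4 applies to $l(w)$.

Suppose that $|\log(w'/w)|\le\varepsilon/(dM^2)$. If $|y|_\infty\le M-1$, then

$$\sqrt{w'/w}\;y\le y+\varepsilon\delta R\mathbf 1\in[-M,M]^d .$$

By (2.2), $l(w')\le e^\varepsilon l(w)+\eta$. The same holds with $w$ and $w'$ exchanged.

For $x<1/e$, we have $\Pr\{\chi_\nu^2/\nu<x\}\le\sqrt{ex}$ and $\Pr\{\chi_\nu^2/\nu>1/x\}\le x$. Hence $\Pr\{|\log\Omega|>M^2\}\le\eta$.

Divide $[-M^2,M^2]$ into $O(dM^4/\varepsilon)$ intervals of length at most $\varepsilon/(dM^2)$. In each interval, estimate $l(w)$ at one value of $\log w$, using medians so that all estimates are accurate simultaneously with probability $9/10$. Weight each estimate by the probability that $\log\Omega$ lies in its interval. The resulting sum has error $O(\varepsilon)\max\{l,p\}$. Rescaling $\varepsilon$ and halving $p$ as before completes the proof. □

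## 4. Hardness results

This section uses the usual Turing model, with the copula specified by a rational covariance matrix.

By the PCP theorem (Arora *et al.*, 1998), the following problem is NP-hard for some $\beta>0$. Given a 3-CNF formula with $m$ clauses, decide whether it is satisfiable or whether every assignment violates at least $\beta m$ clauses. Randomized Gap-ETH (Dinur, 2016) is the hypothesis that, for some $\beta,\beta'>0$, no randomized algorithm solves this problem in time $2^{\beta'm}$.

We first remove (A1). The reduction asks whether a subspace contains a vector of signs, in the spirit of the geometric hardness results of Guruswami *et al.* (2016).

**Theorem 6.** *Fix $\alpha>1$. Consider sums of $d$ Weibull variables of shape $\alpha$, with arbitrary scales, under an arbitrary nonsingular Gaussian copula. There is a constant $C$ such that it is NP-hard to distinguish $l\ge e^{-Cd}$ from $l\le e^{-(C+1)d}$. Under randomized Gap-ETH, there is a $\tau>0$ such that no randomized algorithm estimates $l$ within a factor of two in time $l^{-\tau}$ times a polynomial in the input length.*

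**Proof:** Given a formula, introduce a real variable $x_v$ for each Boolean variable, one further variable $x_0$, and two variables $e_j,e_j'$ for each clause $j$. Write each literal as $\pm x_v$. For the clause with literals $\ell_{j1},\ell_{j2},\ell_{j3}$, impose

$$\ell_{j1}+\ell_{j2}+\ell_{j3}+e_j+e_j'=x_0 .$$

For each solution, list the six terms of every equation. These lists form a subspace $\mathcal V\subset\mathbb R^k$, where $k=6m$. If the formula is satisfiable, then $\mathcal V$ contains a vector $v\in\{-1,1\}^k$.

Suppose that the six terms of an equation are each within $1/10$ of $\pm1$. Then their signs satisfy the equation. The clause is therefore satisfied by the assignment that makes a variable true when $x_vx_0>0$. In the unsatisfiable case, every $u\in\mathcal V$ thus has at least $\beta k/6$ coordinates farther than $1/10$ from $\pm1$.

Let $q=2/\alpha<2$. The inequality $|x|^q\le1+(q/2)(x^2-1)$ has a slack bounded away from zero at such coordinates. Sum it over the coordinates of a vector with $|u|^2=k$, and use homogeneity. In the unsatisfiable case we obtain, for a constant $\kappa\in(0,1)$,

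$$\sum_j|u_j|^q\le(1-\kappa)\,k\,\big(|u|/\sqrt k\big)^q,\qquad u\in\mathcal V. \tag{4.1}$$

Let $U$ be the orthogonal projection of a standard normal vector onto $\mathcal V$. Let $Y_j^\pm=\pm U_j+\xi_j^\pm/k$, where the $\xi_j^\pm$ are independent standard normal variables. Write $\sigma_j^2\le2$ for the variance of $Y_j^\pm$. The $d=2k$ variables

$$X_j^\pm=\sigma_j^{\,q}\{-2\log\bar\Phi(Y_j^\pm/\sigma_j)\}^{1/\alpha}$$

are Weibull of shape $\alpha$, and their Gaussian copula is nonsingular.

For all $t$, we have $t_+^2\le-2\log\bar\Phi(t)\le(t_++2)^2$. Outside an event of probability $2ke^{-k^2/2}$, which is independent of $U$, all $|\xi_j^\pm|$ are at most $k$. The sum $S$ of the $X_j^\pm$ then satisfies

$$\sum_j(|U_j|-1)_+^q\le S\le(1+\kappa/4)\sum_j|U_j|^q+C_1k, \tag{4.2}$$

where $C_1$ depends only on $q$ and $\kappa$. We set $\gamma=(1-\kappa/2)r^qk$, where $r$ is a large constant.

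In the satisfiable case, write $U=\zeta v+U^\perp$. Here $\zeta\sim N(0,1/k)$ is independent of $U^\perp$, and $E|U^\perp|^2\le k$. With probability at least $\bar\Phi(r\sqrt k)/3$, we have $\zeta\ge r$, $|U^\perp|^2\le2k$ and (4.2). All but $2k/r$ coordinates then have $|U_j^\perp|\le\sqrt r$, so that

$$S\ge(1-2/r)(r-\sqrt r-1)^qk>\gamma .$$

Hence $l\ge\frac13e^{-(r+2)^2k/2}$.

In the unsatisfiable case, (4.1) and (4.2) show that, for large $r$, the event $S>\gamma$ forces $|U|\ge(r+4)\sqrt k$. Gaussian concentration gives

$$l\le e^{-(r+3)^2k/2}+2ke^{-k^2/2}.$$

For large $r$ and $k$, the two bounds differ by a factor of at least $e^{2d}$. The comparisons with $\gamma$ have constant relative slack, so the scales and the threshold can be rounded to rationals. This proves the first claim.

An algorithm as in the second claim would finish on the satisfiable instances in time $e^{\tau Cd}\operatorname{poly}(d)$. Stopping it at that time would decide the gap problem. Since $d=12m$, this contradicts Gap-ETH for small $\tau$. □

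Thus, under Gap-ETH, no estimator for the Weibull model can be logarithmically efficient uniformly over correlation matrices with only polynomial dependence on the input length. Next we keep (A1) and remove (A2).

**Theorem 7.** *For sums of Bernoulli variables under a Gaussian copula satisfying (A1), it is NP-hard to distinguish $l\ge p$ from $l\le p/4$, even when $\log(1/p)$ is bounded by a polynomial in $d$.*

**Proof:** We reduce from the problem of finding a clique of size $k$ in a graph with $d$ vertices and adjacency matrix $A$. Let $\kappa=1/(2d^3)$, $t=d^5$ and $U\sim N(0,(I-\kappa A)^{-1})$. Let $X_i=I(U_i>t)$ and $\gamma=k-1/2$. Rescaling $U$ to unit variances preserves the signs in its precision matrix, so (A1) holds. Put $J=k-\kappa k(k-1)$.

If $\mathcal C$ is a clique of size $k$, integrating the density of $U$ over $t\mathbf 1_{\mathcal C}+[0,1]^d$ gives

$$l\ge\exp\{-t^2J/2-O(td)\}.$$

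Suppose that there is no such clique. For every set $\mathcal C$ of size $k$, the Neumann series gives

$$\operatorname{Var}(\mathbf 1_{\mathcal C}^TU)\le k+\kappa\{k(k-1)-2\}+2\kappa^2d^3=k+\kappa\{k(k-1)-1\}.$$

Hence $\Pr\{\mathbf 1_{\mathcal C}^TU>kt\}\le e^{-t^2(J+\kappa)/2}$, and $l\le2^de^{-t^2(J+\kappa)/2}$. Since $\kappa t^2=d^7/2$ and $td=d^6$, the two cases are separated for large $d$. □

## 5. Conclusion

For margins with increasing hazard rates and nonnegative partial correlations, the tail probability of a sum under a Gaussian or $t$ copula ($\nu\ge1$) can be estimated in polynomial time. The bound is uniform over the margins, the correlation matrix and the threshold. The same spectral gap makes the twisted distribution easy to sample and makes its likelihood ratio well behaved. With unrestricted correlations, the Weibull problem with shape above one is NP-hard, and its worst-case cost under Gap-ETH is a power of the crude Monte Carlo cost.

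Algorithm 1 is a complexity result in the real arithmetic model. Its sample sizes are far too large for direct use, and we report no numerical experiments. Theorem 2 does not depend on those choices, and it applies to any admissible Lipschitz twist.

Three cases remain open here. The first is that of nonnegative correlations with some negative partial correlations, where the proof of (3.4) is not available. The second is that of Weibull margins with shape below one under (A1). The third is that of increasing losses that are not functions of a sum.
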